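# Online Data Collection Matches the Oracle in Any Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with a limited budget must choose among data sources in order to estimate a target parameter, and the best allocation depends on the unknown truth. Existing online policies learn this oracle allocation from a pilot estimate of the parameters, so their guarantees are asymptotic or degrade with the size of the model. We prove a guarantee that does neither. Consider any sources with linear moment conditions and known covariance bounds, and any polynomial target of degree $m$. A single $m$-round policy with budget $22m^3B$ attains, at every parameter value, the finite-sample risk of the oracle with budget $B$. The factor does not depend on the number of sources, their costs, or the dimension. Conversely, on randomly perturbed instances, no policy and estimator can beat an oracle that has $4m$ times their budget. The number of rounds is optimal. In particular, every explore-then-commit policy can lose an unbounded factor on cubic targets for which three rounds are almost fully efficient. For targets of smoothness $s$ and $K$ scalar sources with unknown variances, we show that uniformly zero regret is possible up to $K\approx B^{1-1/s}$ and no further, ignoring logarithms.

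## 1 Introduction

Many causal and statistical parameters are identified only by combining several data sources. When the data have yet to be collected, the analyst must also divide a budget among these sources. The choice can be very large. Every subset of questions in a survey is a possible source, as is every intervention in a multi-stage experiment. With $K$ sources, an even split loses at most a factor of about $K$ in asymptotic variance. Large gains from careful allocation therefore arise only in large problems.

Gupta, Lipton, and Childers (2021, 2024) formalized this task as *Online Moment Selection* (OMS). Their benchmark is an oracle that knows the true distribution and uses the best fixed allocation. They proved that two policies, Explore-then-Commit (ETC) and Explore-then-Greedy (ETG), match its asymptotic variance when the problem is fixed and the budget diverges. They also noted three limitations: the results are pointwise, they do not separate the two policies, and the target is scalar.

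The obstacle to a finite-sample theory is that these policies estimate the parameter first and then optimize the allocation at the estimate. In a large model, the whole budget may be too small to estimate the parameter, even though the oracle estimates the target well. One might therefore expect the advantage of the oracle to grow with the dimension.

We show that for polynomial targets it does not. We define the exact finite-sample risk of the oracle, which involves all derivatives of the target (Section 3). We then introduce *Explore-by-Degree* (OMS-EBD), a policy that never needs an accurate estimate of the parameter (Section 4). The top derivative of a polynomial is known in advance. An allocation suited to that derivative is enough to estimate the next one, and so on down to the gradient. Each estimation error is controlled by a term that the oracle must also pay. The resulting inequality holds at every budget and parameter value, for targets of any dimension. When the oracle's higher-order terms are negligible, it gives the sharp first-order constant.

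Next, we prove two lower bounds (Section 5). The first shows that the oracle is the right benchmark among all policies and estimators, biased or not. The second shows that degree $m$ requires exactly $m$ rounds. Thus, once the problem may grow, repeated updating improves on a single commitment at first order.

Finally, we treat smooth non-polynomial targets with unknown covariances (Section 6). Up to logarithms, we determine how many sources an agent can manage while keeping zero regret uniformly.

## 2 Related Work

Optimal allocation for a linear target goes back to Elfving (1952), and locally optimal designs to Chernoff (1953). Finite-sample guarantees for learning an allocation mostly concern linear targets with unknown variances (Antos et al., 2010; Carpentier et al., 2015; Fontaine et al., 2021). Armstrong (2022) and Li and Simchi-Levi (2026) give efficiency bounds for sequential experiments. Maiti et al. (2026) study the value of adaptivity for a different objective, best-arm identification in linear bandits.

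The closest finite-sample result is that of Baharav et al. (2022). For a function of $K$ scalar means with an $L$-Lipschitz gradient, they reach accuracy $\epsilon$ with order $\|\nabla f\|_1^2/\epsilon^2+K^2L/\epsilon$ queries, up to logarithms. For the squared norm, they improve $K^2$ to $K^{3/2}$. Their lower bound covers linear targets, fixed allocations, and plug-in estimators. For every polynomial, we replace the dimension-dependent term by the oracle's own higher-order risk. We also allow overlapping vector-valued sources and prove lower bounds over all policies.

Our benchmark is the bound of Bhattacharyya (1946), minimized over allocations, and our estimators are U-statistics (Hoeffding, 1948). Estimating a Taylor polynomial without bias is an established approach to smooth functionals (Nemirovski, 2000; Robins et al., 2008; Koltchinskii and Li, 2023). The exponent $1-1/s$ is familiar from that literature, where the sample is given. In the setting of Section 6, a fixed allocation loses a factor of nearly $K$, so the threshold is reached only through adaptivity.

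Two proof ideas have analogues in complexity theory. Decision trees for low-degree Boolean functions are built by lowering the degree one step at a time, an argument due to Nisan and Smolensky (see Buhrman and de Wolf, 2002) and refined by Midrijānis (2004). Our lower bound on rounds is a form of pointer chasing (Nisan and Wigderson, 1993; Canonne and Gur, 2017).

## 3 Online Moment Selection at a Finite Budget

### 3.1 Setup

There are $K$ data sources. A query to source $k$ costs $c_k>0$ and returns an independent draw $Z\in\mathbb R^{d_k}$ from an unknown distribution $P_k$.

**Assumption 1 (Moment conditions).** For known matrices $A_k$ and $\Sigma_k\succ0$ and an unknown $\theta\in\mathbb R^D$,
$$\mathbb E_{P_k}[Z]=A_k\theta,\qquad \operatorname{Cov}_{P_k}(Z)\preceq\Sigma_k\qquad(k=1,\dots,K).$$

The distributions are otherwise arbitrary, and a known offset in the mean can be subtracted. We call the sources *unrestricted* if $\theta=(\theta_1,\dots,\theta_K)$ and $A_k\theta=\theta_k$. Until Section 6, the target is $\beta=f(\theta)$ for a known polynomial $f:\mathbb R^D\to\mathbb R^q$ of degree at most $m$. The mean squared error (MSE) is $\mathbb E\|\widehat\beta-\beta\|^2$.

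An *allocation* is a vector $n$ of $K$ nonnegative integers. Its cost and information matrix are
$$c(n)=\sum_kc_kn_k,\qquad J(n)=\sum_kn_kA_k^\top\Sigma_k^{-1}A_k .$$
A *policy* chooses queries using past data and, possibly, randomization. It has *budget* $B$ if its total cost never exceeds $B$. It has $r$ *rounds* if it collects $r$ allocations, each chosen using only the earlier rounds.

**Notation.** For a $j$-linear map $F$ with values in a Euclidean space, let
$$\Phi_F(C_1,\dots,C_j)=\mathbb E\|F[\xi_1,\dots,\xi_j]\|^2,$$
where the $\xi_i$ are independent and centered with covariances $C_i$. As a function of any one $C_i$, this has the form $\operatorname{tr}(QC_i)$ with $Q\succeq0$. It therefore depends only on the covariances, and is linear and nondecreasing in each. For $J\succeq0$, define
$$|F|_J^2=\lim_{t\downarrow0}\frac1{j!}\,\Phi_F\big((J+tI)^{-1},\dots,(J+tI)^{-1}\big).$$
This is finite exactly when $F$ vanishes whenever an argument lies in $\ker J$. In that case the pseudoinverse $J^+$ can be used in every slot. The quantity $|F|_J$ satisfies the triangle inequality, is nonincreasing in $J$, and obeys $|F|_{tJ}=t^{-j/2}|F|_J$. We write $|F|_n$ for $|F|_{J(n)}$, and $F_j=D^jf(\theta)$ for the derivatives of the target at the truth.

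### 3.2 Examples

**Example 1 (Long-term effects).** A treatment acts on an outcome through a Markov chain of $m$ stages. Source $(i,x)$ sets the state at stage $i$ to $x$ and reports the next state or the final outcome. These sources are unrestricted. By the g-formula, the effect is a polynomial of degree $m$ in their means. Which experiments matter depends on which states the treatment reaches.

**Example 2 (Choosing confounders to measure).** Let $X,Y,W_1,\dots,W_p$ be centered, with $\operatorname{Cov}(W)=I$. For each $S\subseteq\{1,\dots,p\}$, a source measures $(X,Y,W_S)$ and returns the products $XY$, $XW_S$, and $YW_S$. The adjusted covariance $\mathbb E[XY]-\sum_i\mathbb E[XW_i]\,\mathbb E[YW_i]$ is a quadratic target with $2^p$ overlapping sources.

**Example 3 (Marginals of an unknown distribution).** Let $\theta$ parametrize the joint mass function of several discrete variables, with alphabets of any size. Source $k$ reveals a subset of the variables, coded as an indicator vector with one category dropped. Suppose that $\Lambda^{-1}\le dP_k/dQ_k\le\Lambda$ for known distributions $Q_k$ with full support. Then $\Sigma_k=\Lambda\operatorname{Cov}_{Q_k}(Z)$ satisfies
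$$\Lambda^{-2}\Sigma_k\preceq\operatorname{Cov}_{P_k}(Z)\preceq\Sigma_k. \tag{1}$$

### 3.3 The Oracle

**Definition 1 (Oracle risk).** Let
$$R(\theta,n)=\sum_{j=1}^m|F_j|_n^2,\qquad R^*(\theta,B)=\min_{c(n)\le B}R(\theta,n).$$
We also optimize each order separately:
$$\rho_j(\theta,B)=\min_{c(n)\le B}|F_j|_n,\qquad \rho_+(\theta,B)=\max_{2\le j\le m}\rho_j(\theta,B),$$
with $\rho_+=0$ when $m=1$.

When the $\Sigma_k$ are the true covariances, $\rho_1^2$ is the first-order variance of efficient GMM under the oracle allocation. This is the benchmark of Gupta et al. (2024). The following classical fact, proved in Appendix A, shows that $R^*$ is its finite-sample counterpart.

**Proposition 1 (Bhattacharyya bound).** *If $P_k=\mathcal N(A_k\theta,\Sigma_k)$, then $R(\theta,n)$ is the smallest MSE at $\theta$ of an unbiased estimator under the fixed allocation $n$. It remains a lower bound for categorical sources whose covariances at $\theta$ equal $\Sigma_k$.*

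For instance, take $f(\theta)=\|\theta\|^2$ with $K$ unrestricted scalar sources of unit cost and variance, and $B\ge2K$. Then $\rho_1\asymp\|\theta\|_1/\sqrt B$ and $\rho_2\asymp K^{3/2}/B$.

## 4 Online Data Collection

### 4.1 OMS via Explore-by-Degree (OMS-EBD)

To collect a *copy* of an allocation $L$, we query each source $k$ exactly $L_k$ times and compute
$$X=J(L)^+\sum_k\sum_{i\le L_k}A_k^\top\Sigma_k^{-1}Z_{k,i}.$$
Then $\mathbb EX=\Pi\theta$ and $\operatorname{Cov}(X)\preceq J(L)^+$, where $\Pi$ projects onto the range of $J(L)$. Let $M=17m$. Given $M$ independent copies and a polynomial $G$ of degree at most $m$, define
$$U_G=\sum_{r=0}^m\frac1{r!}\binom Mr^{-1}\sum_{i_1<\dots<i_r}D^rG(0)[X_{i_1},\dots,X_{i_r}]. \tag{2}$$

The policy takes a main budget $B$ and an exploration unit $b$. Ties are broken in a fixed order.

> **Algorithm 1: OMS-EBD$(B,b)$.**
>
> 1. Set $L_{m+1}=0$ and $\widehat F_m=D^mf$, which is a known constant.
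> 2. For $j=m,m-1,\dots,2$:
>    - Choose $n$ with $c(n)\le b$ to minimize $|\widehat F_j|_{L_{j+1}+n}$, and set $L_j=L_{j+1}+n$.
>    - Collect $M$ fresh copies of $L_j$, and set $\widehat F_{j-1}=U_{D^{j-1}f}$.
> 3. Choose $n$ with $c(n)\le B$ to minimize $|\widehat F_1|_{L_2+n}$, and set $L_1=L_2+n$.
> 4. Collect one fresh copy $Y$ of $L_1$ and $M$ fresh copies of $L_2$.
> 5. Output $\widehat\beta=\widehat F_1[Y]+U_g$, where $g(x)=f(x)-\widehat F_1[x]$.

**Theorem 1 (Oracle inequality).** *Suppose that Assumption 1 holds. OMS-EBD$(B,b)$ has $m$ rounds and budget $B+10m^3b$, and*
$$\big(\mathbb E\|\widehat\beta-\beta\|^2\big)^{1/2}\le\rho_1(\theta,B)+\rho_+(\theta,b).$$
*The estimator is unbiased whenever the right side is finite.*

The proof rests on the next lemma. It bounds the error in estimating one derivative by the size of the higher derivatives, measured with the same allocation.

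**Lemma 1.** *Let $g$ be a polynomial of degree at most $m$, let $G_l=D^lg(\theta)$, and let $0\le j<m$. Suppose that $|G_l|_L<\infty$ for all $l>j$. Then $\widehat G_j=U_{D^jg}$, computed from $M$ copies of $L$, is unbiased for $G_j$, and*
$$\mathbb E|\widehat G_j-G_j|_L^2\le\sum_{r=1}^{m-j}\frac{17^{-r}}{r!}\,|G_{j+r}|_L^2 .$$
*The coefficients sum to at most $e^{1/17}-1<1/16$.*

*Proof.* For $l>j$, the map $G_l$ vanishes when an argument lies in $\ker J(L)$. Since $\Pi\theta-\theta$ lies in this kernel, Taylor's formula at $\theta$ gives $D^lg(\Pi\theta)=G_l$ for all $l\ge j$.

The right side of (2) is symmetric in the $X_i$, affine in each, and equal to $G(x)$ when every $X_i=x$. By polarization, only one function has these properties. Hence (2) is unchanged if we replace $0$ by $\Pi\theta$ and $X_i$ by $\xi_i=X_i-\Pi\theta$. This gives
$$\widehat G_j-G_j=\sum_{r=1}^{m-j}\frac1{r!}\binom Mr^{-1}\sum_{i_1<\dots<i_r}G_{j+r}[\xi_{i_1},\dots,\xi_{i_r},\,\cdot\,].$$
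The summands are centered and mutually orthogonal. Because $\operatorname{Cov}(\xi_i)\preceq J(L)^+$,
$$\mathbb E\big|G_{j+r}[\xi_{i_1},\dots,\xi_{i_r},\,\cdot\,]\big|_L^2\le\frac{(j+r)!}{j!}\,|G_{j+r}|_L^2 .$$
The total coefficient of $|G_{j+r}|_L^2$ is therefore at most
$$\frac1{r!}\prod_{i=0}^{r-1}\frac{j+r-i}{M-i}\le\frac{(m/M)^r}{r!}.\qquad\square$$

*Proof of Theorem 1.* We have $c(L_j)\le(m-j+1)b$ for $j\ge2$. The total cost is thus at most
$$B+(m-1)\big(\tfrac12Mm+M+1\big)b\le B+10m^3b .$$

Write $\rho_1=\rho_1(\theta,B)$ and $\rho_+=\rho_+(\theta,b)$, and assume that both are finite. Define
$$x_j^2=\mathbb E|F_j|_{L_j}^2,\qquad e_j^2=\mathbb E|\widehat F_j-F_j|_{L_{j+1}}^2 .$$
Fix $j\ge2$, and let $n^*$ attain $\rho_j(\theta,b)$. By the choice of $L_j$, the triangle inequality, and monotonicity,
$$|\widehat F_j|_{L_j}\le|\widehat F_j|_{L_{j+1}+n^*}\le\rho_j(\theta,b)+|\widehat F_j-F_j|_{L_{j+1}}. \tag{3}$$
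One more triangle inequality yields
$$x_j\le\rho_++2e_j. \tag{4}$$
If $x_j,\dots,x_m$ are finite, Lemma 1 applies conditionally on the data used to choose $L_j$. Since $L_j\ge L_l$ for $l\ge j$, it gives
$$e_{j-1}\le\tfrac14\max_{l\ge j}x_l. \tag{5}$$
Start from $e_m=0$ and apply (4) and (5) alternately. This shows that $x_j\le2\rho_+$ for all $j\ge2$, and $e_j\le\rho_+/2$ for all $j\ge1$.

Now condition on the first $m-1$ rounds. The two terms of $\widehat\beta$ are then independent.

- The argument for (3) gives $\mathbb E|\widehat F_1|_{L_1}^2\le(\rho_1+\rho_+/2)^2$. In particular $|\widehat F_1|_{L_1}$ is almost surely finite. So $\widehat F_1[Y]$ has conditional mean $\widehat F_1[\theta]$ and conditional MSE at most $|\widehat F_1|_{L_1}^2$.
- The derivatives of $g$ at $\theta$ are $F_1-\widehat F_1,F_2,\dots,F_m$. For each of them, $\mathbb E|\cdot|_{L_2}^2\le4\rho_+^2$. By Lemma 1 with $j=0$, the term $U_g$ is conditionally unbiased for $g(\theta)$, and its overall MSE is at most $\rho_+^2/4$.

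Since $\widehat F_1[\theta]+g(\theta)=\beta$, the estimator is unbiased. Its MSE is at most $(\rho_1+\rho_+/2)^2+\rho_+^2/4\le(\rho_1+\rho_+)^2$. $\square$

No union bound over sources or allocations is needed. In (3), monotonicity bounds the error under every candidate allocation by the error under the allocation that was already sampled.

**Corollary 1.** *Suppose that Assumption 1 holds.*

*(a) OMS-EBD$(2B,2B)$ has budget $22m^3B$ and MSE at most $R^*(\theta,B)$, for every $\theta$.*

*(b) (Zero regret) Consider any sequence of problems with $m^3b=o(B)$ and $\rho_+(\theta,b)=o(\rho_1(\theta,B))$. Then OMS-EBD$(B,b)$ has budget $(1+o(1))B$ and MSE at most $(1+o(1))\rho_1(\theta,B)^2$.*

*Proof.* Doubling an allocation shows that $\rho_j(\theta,2B)^2\le\rho_j(\theta,B)^2/2$. The MSE in (a) is therefore at most $\rho_1(\theta,B)^2+\rho_+(\theta,B)^2\le R^*(\theta,B)$. Part (b) is immediate. $\square$

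In Example 3, Proposition 1 and (1) show that a fixed allocation of cost $B$ with an unbiased estimator has MSE at least $R^*(\theta,\lceil\Lambda^2\rceil B)$. This holds even if both are tuned to the true distribution. OMS-EBD matches all of them with budget $22m^3\lceil\Lambda^2\rceil B$, whatever the alphabet sizes and the number of subsets.

### 4.2 Unknown Covariances

With overlapping sources, some knowledge of the covariances is unavoidable. If $K\gg B$ unit-cost sources share a mean and one unknown source is far more precise than the rest, a policy will rarely query it. With unrestricted sources, we can remove this knowledge at a price that does not depend on the dimensions $d_k$.

**Theorem 2.** *Suppose that (i) the sources are unrestricted; (ii) $\Sigma_k\succ0$ is the true, unknown covariance of source $k$; and (iii) $\mathbb E\langle u,Z-\theta_k\rangle^4\le\kappa(u^\top\Sigma_ku)^2$ for all $u$ and $k$, with $\kappa\ge3$ known. Let $0<\epsilon\le1/10$, $b\le B$, and $\ell=\log\big(K(1+B/\min_kc_k)/\epsilon\big)$. Then there is a policy with $m+1$ rounds and budget*
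$$B+10m^3b+C\kappa m^4\epsilon^{-2}\ell\sum_kc_k,$$
*where $C$ is an absolute constant, such that*
$$\big(\mathbb E\|\widehat\beta-\beta\|^2\big)^{1/2}\le(1+\epsilon)\rho_1(\theta,B)+2\rho_+(\theta,b).$$

The proof is in Appendix B. Sources on which $f$ does not depend can be discarded, and an oracle with finite risk must query all the others. Hence $\sum_kc_k\le B$ whenever $R^*(\theta,B)<\infty$. Applying Theorem 2 with $\epsilon=1/10$ and both budget parameters equal to $6B$ then attains $R^*(\theta,B)$ with budget $O(\kappa m^4\ell B)$.

## 5 Lower Bounds

### 5.1 No Policy Is Much Better Than the Oracle

At a single $\theta$, a constant estimator beats the oracle, so a lower bound must average over nearby parameters. We require only that the averaging be as wide as the sampling noise of some affordable allocation.

**Definition 2.** A prior on $\theta$ is *$B$-smoothed* if it is a mixture of Gaussians $\mathcal N(\mu,\Gamma)$, each with $\Gamma\succ0$ and $\Gamma^{-1}\preceq J(n^0)$ for some allocation $n^0$ of cost at most $B$.

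Such priors exist whenever some allocation of cost at most $B$ identifies $\theta$. The centers $\mu$ are arbitrary.

**Theorem 3.** *Suppose that (i) $P_k=\mathcal N(A_k\theta,\Sigma_k)$ and (ii) $\theta$ is drawn from a $B$-smoothed prior. Then every policy with budget $B$ and every estimator satisfy*
$$\mathbb E\|\widehat\beta-f(\theta)\|^2\ge\mathbb E\,R^*(\theta,4mB).$$

*Proof.* It suffices to treat one mixture component. Let $\widehat n$ be the realized allocation. The factors that the policy contributes to the likelihood do not involve $\theta$. The posterior is therefore Gaussian, with precision
$$H=\Gamma^{-1}+J(\widehat n)\preceq J(n^0+\widehat n).$$
Write $\mathbb E'$ for posterior expectation, and let $t_l=|\mathbb E'F_l|_H^2$. For any polynomial $G$, the Hermite expansion gives $\mathbb E'\|G(\theta)\|^2=\sum_{r\ge0}|\mathbb E'D^rG(\theta)|_H^2$. Applying this to $f$ and to $D^jf$, we get
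$$\mathbb E'\|f(\theta)-\mathbb E'f(\theta)\|^2=\sum_{l=1}^mt_l,\qquad \mathbb E'|F_j|_H^2=\sum_{l=j}^m\binom ljt_l .$$
The allocation $2m(n^0+\widehat n)$ costs at most $4mB$ and has information at least $2mH$. Thus
$$\mathbb E'R^*(\theta,4mB)\le\sum_{j=1}^m(2m)^{-j}\,\mathbb E'|F_j|_H^2=\sum_{l=1}^m\Big[\Big(1+\frac1{2m}\Big)^l-1\Big]t_l\le\sum_{l=1}^mt_l .$$
The last sum is at most $\mathbb E'\|\widehat\beta-f(\theta)\|^2$. Averaging over the data completes the proof. $\square$

By Corollary 1, OMS-EBD with budget $88m^4B$ is therefore at least as accurate as the Bayes-optimal policy with budget $B$. This holds for all $B$-smoothed priors at once, although OMS-EBD does not use the prior.

### 5.2 Every Round Is Needed

**Theorem 4.** *Let $m\ge2$ and $0<\epsilon<1$. There exist unrestricted scalar Gaussian sources with unit costs and known variances, a target of degree $m$, a budget $B$, a finite parameter set $\Theta_0$, and $\alpha>0$ such that:*

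*(a) for every $\theta\in\Theta_0$, we have $\rho_1(\theta,B)\ge\alpha$, and OMS-EBD with budget $(1+\epsilon)B$ has MSE at most $(1+\epsilon)\alpha^2$;*

*(b) every policy with $m-1$ rounds and budget $B/\epsilon$, with any estimator, has MSE at least $\alpha^2/\epsilon$ at some $\theta\in\Theta_0$.*

The proof is in Appendix C. The target is the total effect in a linear causal model whose paths form a tree. By (a), these are instances where the first-order oracle variance is attainable. ETC has two rounds, so it can lose an arbitrarily large factor on cubic targets, however its exploration and estimator are chosen. ETG with a fixed number of batches fails in the same way at a higher degree. This is consistent with Gupta et al. (2024), who hold the problem fixed.

## 6 Smooth Targets with Many Sources

We now drop the polynomial assumption. The sources are unrestricted and have unit costs. We assume that $\mathbb E\langle u,Z-\theta_k\rangle^4\le1$ for unit vectors $u$, and we write $\Sigma_k$ for the true, unknown covariances.

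Equip $\mathbb R^D$ with the norm $\|x\|_{\max}=\max_k\|x_k\|$, and derivatives with the induced operator norms. Fix $s>1$ and let $m=\lceil s\rceil-1$. Let $\mathcal C^s$ be the class of $f:\mathbb R^D\to\mathbb R$ whose derivatives of orders $0,\dots,m$ are bounded by one, and whose $m$-th derivative is $(s-m)$-Hölder with constant one. For example, the two-sample instrumental variable ratio agrees with a multiple of such a function on any compact set where its denominator is nonzero.

To allow nonlinear overidentification, we give the agent a finite family $\mathcal F\subset\mathcal C^s$ of identification formulas, of any size. The model consists of the distributions for which all $f\in\mathcal F$ have a common value $\beta=f(\theta)$. The oracle picks the best formula and the best sampling fractions $w$, so its asymptotic variance is
$$V^*=\min_{f\in\mathcal F}\ \inf_{w}\sum_k\frac{\nabla_kf(\theta)^\top\Sigma_k\nabla_kf(\theta)}{w_k}=\min_{f\in\mathcal F}\Big(\sum_k\|\Sigma_k^{1/2}\nabla_kf(\theta)\|\Big)^2\le1 .$$

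**Theorem 5.** *(a) Suppose that $B\to\infty$ and $D+K\log B=o(B^{1-1/s})$. Then there is a policy with budget $B$ and $\lceil s\rceil$ rounds such that*
$$B\,\mathbb E(\widehat\beta-\beta)^2\le V^*+o(1),$$
*uniformly over $\mathcal F$ and over the model.*

*(b) Suppose that $P_k=\mathcal N(\theta_k,1/2)$ is scalar and $2\le K\le B$. For some $f\in\mathcal C^s$, every policy with budget $B$ and every estimator satisfy*
$$\sup_\theta\mathbb E(\widehat\beta-f(\theta))^2\ge c_s\,(K/B)^s\,(\log K)^{-2\lceil s\rceil},$$
*where $c_s>0$ depends only on $s$. For one-round policies, some $f\in\mathcal C^s$ gives the same bound with $K/B$ in place of $(K/B)^s$.*

The proof is in Appendix D. For scalar sources, uniformly zero regret is thus achievable when $K=o(B^{1-1/s}/\log B)$. When $B^{1-1/s}\log^4B\le K\le B$, the worst-case regret of every policy diverges. Below the threshold, online collection improves the worst-case MSE of fixed policies by a factor of $K$, up to logarithms.

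The condition in (a) asks for a pilot estimate with error $o(B^{-1/(2s)})$. At $s=2$, this is the $o(B^{-1/4})$ nuisance rate associated with Neyman orthogonality. Smoother targets tolerate slower rates.

## 7 Conclusion

For polynomial targets, knowing the true parameter when allocating a budget is worth at most a factor that depends only on the degree. The degree is also the exact number of rounds needed in the worst case. For smooth targets, the same policy determines, up to logarithms, how large a problem can be before zero regret becomes impossible.

Several questions remain. We do not know whether the factor $m^3$ can be replaced by an absolute constant. Theorem 1 requires known covariance bounds, and our results without them concern unrestricted sources. Our guarantees are about sampling cost, and we have not studied the computation needed when there are exponentially many sources. We have also not analyzed greedy policies with many batches, or confidence intervals when higher-order terms dominate.

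## Appendix A. Proof of Proposition 1

We treat each coordinate of the target separately. Let $J=J(n)$, let $\lambda_h$ be the likelihood ratio of $\theta+h$ to $\theta$, and let $S_j=D_h^j\lambda_h|_{h=0}$.

For Gaussian sources, $\mathbb E[\lambda_h\lambda_{h'}]=\exp(h^\top Jh')$. For categorical sources, $\lambda_h=\prod_i(1+h^\top u_i)$, where the scores $u_i$ are independent and centered with $\sum_i\operatorname{Cov}(u_i)=J$. In both cases, the $S_j$ of different orders $j\ge0$ are orthogonal, and
$$\mathbb E\langle G,S_j\rangle^2\le j!\,\langle G,J^{\otimes j}G\rangle$$
for every symmetric tensor $G$. Equality holds in the Gaussian case. In the categorical case, the left side omits the nonnegative terms in which a sample index is repeated.

Differentiating the unbiasedness identity gives $\mathbb E[\widehat\beta S_j]=F_j$. By Bessel's inequality,
$$\operatorname{Var}(\widehat\beta)\ge\sum_{j=1}^m\sup_G\frac{\langle G,F_j\rangle^2}{j!\,\langle G,J^{\otimes j}G\rangle}=R(\theta,n).$$

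For attainment in the Gaussian case, suppose that $R(\theta,n)<\infty$. Then $f\circ\Pi=f$. Let $X$ be a copy of $n$, and let $\zeta\sim\mathcal N(0,J^+)$ be independent of $X$. The Hermite estimator $\mathbb E[f(X+\mathrm i\zeta)\mid X]$ is unbiased. Its Hermite component of order $j$ around $\Pi\theta$ has second moment $|F_j|_n^2$. $\square$

## Appendix B. Proof of Theorem 2

**Lemma 2.** *For $i=1,\dots,j$, let $\xi_i$ be centered with covariance $C_i$ and $\mathbb E\langle u,\xi_i\rangle^4\le\kappa(u^\top C_iu)^2$ for all $u$. Let $\widehat C_i$ be the average of $\tau$ independent copies of $\xi_i\xi_i^\top$, independently over $i$. Then $W=\Phi_F(\widehat C_1,\dots,\widehat C_j)$ satisfies*
$$\mathbb EW=\Phi_F(C_1,\dots,C_j),\qquad \mathbb EW^2\le\Big(1+\frac{\kappa-1}\tau\Big)^j(\mathbb EW)^2 .$$

*Proof.* The mean follows from multilinearity. For $Q=\sum_au_au_a^\top\succeq0$, Minkowski's inequality gives $\mathbb E(\xi_i^\top Q\xi_i)^2\le\kappa(\operatorname{tr}QC_i)^2$. Hence
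$$\mathbb E(\operatorname{tr}Q\widehat C_i)^2\le\Big(1+\frac{\kappa-1}{\tau}\Big)(\operatorname{tr}QC_i)^2 .$$
Apply this conditionally to replace $\widehat C_i$ by $C_i$, one slot at a time. $\square$

We run Algorithm 1 from $L_{m+1}=(1,\dots,1)$. This adds at most $(mM+1)\sum_kc_k$ to the cost. Each copy is now the vector of sample means, which does not involve the $\Sigma_k$. It remains to carry out the minimizations.

**Choosing an allocation.** Fix a $j$-linear map $F$ and an allocation $L\ge(1,\dots,1)$. By multilinearity,
$$V(n):=|F|_{L+n}^2=\frac1{j!}\sum_{\mathbf k\in\{1,\dots,K\}^j}\frac{v_{\mathbf k}}{\prod_{i=1}^j(L_{k_i}+n_{k_i})},\qquad v_{\mathbf k}=\Phi_F(\Sigma_{k_1},\dots,\Sigma_{k_j}),$$
where $\Sigma_k$ is embedded in block $k$.

For independent draws $Z,Z'$ from source $k$, the vector $(Z-Z')/\sqrt2$ has covariance $\Sigma_k$. It satisfies the condition of Lemma 2 because $(\kappa+3)/2\le\kappa$. Use $\tau=\lceil\kappa m\rceil$ such vectors for each source and each slot. This gives nonnegative unbiased estimates of all the $v_{\mathbf k}$, with second moments at most $e\,v_{\mathbf k}^2$.

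Let $\widehat v_{\mathbf k}$ be the average of $N=\lceil8em\ell/\epsilon^2\rceil$ independent replicates. The Chernoff bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
$$\mathbb P\big(\widehat v_{\mathbf k}<(1-\epsilon/2)v_{\mathbf k}\big)\le\exp\big(-N\epsilon^2/(8e)\big)\le e^{-m\ell}.$$
Let $\widehat n$ minimize the resulting estimate $\widehat V$, and let $n^*$ minimize $V$, both under the relevant cost constraint. If none of these $K^j$ events occurs, then
$$V(\widehat n)\le(1+\epsilon)\widehat V(\widehat n)\le(1+\epsilon)\widehat V(n^*).$$
In every case, $V(\widehat n)\le V(0)\le(1+B/\min_kc_k)^mV(n^*)$. Since $\mathbb E\widehat V(n^*)=V(n^*)$, the definition of $\ell$ gives
$$\mathbb EV(\widehat n)\le(1+\epsilon+\epsilon^m)V(n^*)\le(1+\epsilon)^2V(n^*). \tag{6}$$
In one initial round, we collect a separate sample for each $j=1,\dots,m$. This takes $m(m+1)\tau N$ queries per source, which is within the stated budget. The sample for step $j$ is independent of $(\widehat F_j,L_{j+1})$, so (6) applies conditionally.

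**The recursion.** By (6), inequality (4) becomes $x_j\le(1+\epsilon)\rho_++(2+\epsilon)e_j$, while (5) is unchanged. As $\epsilon\le1/10$, induction gives $x_j\le3\rho_+$ and $e_j\le3\rho_+/4$. The last step in the proof of Theorem 1 then bounds the root MSE by
$$(1+\epsilon)\big(\rho_1+\tfrac34\rho_+\big)+\tfrac34\rho_+\le(1+\epsilon)\rho_1+2\rho_+.\qquad\square$$

## Appendix C. Proof of Theorem 4

**Construction.** Take a rooted tree of depth $m$ in which every node of depth $i-1$ has $N_i$ children, with $N_m=1$. Each non-root node $v$ is a source with distribution $\mathcal N(\theta_v,B)$. Let $f$ be the sum, over root-to-leaf paths, of the product of the coordinates along the path.

We choose constants $a_1\ge\dots\ge a_m=2/\sqrt\epsilon$ below. An element of $\Theta_0$ is specified by a path $v_1,\dots,v_m$ from the root $v_0$ and a sign $\sigma$. It has $\theta_{v_i}=a_i$ for $i<m$, $\theta_{v_m}=\sigma a_m$, and all other coordinates zero. With $\alpha=a_1\cdots a_{m-1}$, we have $f(\theta)=\sigma a_m\alpha$.

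Let $T_i$ be the set of strict descendants of $v_{i-1}$, and let $g_i$ be the path-sum polynomial on $T_i$. Thus $g_1=f$ and $g_m(x)=x_{v_m}$. For $i<m$, define
$$r_i(h)=g_i(\theta+h)-a_i\,g_{i+1}(\theta+h).$$
This equals $h_{v_i}g_{i+1}(\theta+h)$ plus the path sums in $h$ through the siblings of $v_i$. It therefore involves only coordinates in $T_i$, and it does not involve $a_1,\dots,a_i$.

Fix a small rational $\eta>0$. For a polynomial $r$, write $[r]_n^2=\sum_{j\ge1}|D^jr(0)|_n^2$. Let $\nu_i$ assign $\eta B/|T_i|$ queries to each node of $T_i$, so each of these coordinates has information $\eta/|T_i|$. Then $C_i=\max_{\Theta_0}[r_i]_{\nu_i}$ is finite and depends only on $\eta$, $a_{i+1},\dots,a_m$, and $N_i,\dots,N_m$. For $i=m-1,\dots,1$ in turn, choose
$$N_i=\lceil4ma_{i+1}^2/\epsilon\rceil,\qquad a_i=\max\{a_{i+1},\,C_i/\eta\}.$$
Finally, choose an integer $B$ that makes every $\eta B/|T_i|$ an integer.

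**Part (a).** Unrolling the definition of the $r_i$ gives
$$f(\theta+h)=\alpha(\theta_{v_m}+h_{v_m})+r(h),\qquad r=\sum_{i<m}a_1\cdots a_{i-1}\,r_i .$$
The allocation $\nu=\sum_i\nu_i$ costs at most $m\eta B$. Since $a_1\cdots a_{i-1}\le\alpha/a_i$, we have $[r]_\nu\le m\eta\alpha$. Hence $\rho_+(\theta,m\eta B)\le m\eta\alpha$. Adding $B$ queries at $v_m$ shows that $\rho_1(\theta,(1+m\eta)B)\le(1+m\eta)\alpha$.

By Theorem 1, OMS-EBD attains root MSE at most $(1+2m\eta)\alpha$ with budget $(1+m\eta+10m^4\eta)B$. For small enough $\eta$, this is the claimed guarantee. Moreover, $\partial f/\partial\theta_{v_m}=\alpha$, and budget $B$ gives this coordinate information at most one. Thus $\rho_1(\theta,B)\ge\alpha$.

**Part (b).** Draw the path and the sign uniformly. Let $\mathbb P$ be the joint law of the path, the sign, and the transcript. Let $\mathbb Q$ be the corresponding law in a modified experiment, in which every round-$i$ query to a node of depth greater than $i$ returns pure $\mathcal N(0,B)$ noise.

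Under $\mathbb Q$, the allocation in round $i$ is independent of $v_i$ given $v_1,\dots,v_{i-1}$. The expected number of round-$i$ queries in the subtree of $v_i$ is therefore at most $B/(\epsilon N_i)$. In round $i$, the two experiments differ only at $v_{i+1},\dots,v_m$, all of which lie in that subtree. Each such query contributes at most $a_{i+1}^2/(2B)$ to the divergence. By the chain rule,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\sum_{i=1}^{m-1}\frac{a_{i+1}^2}{2\epsilon N_i}\le\frac18 .$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

Under $\mathbb Q$, none of the $m-1$ rounds sees the signal at depth $m$, so $\widehat\beta$ is independent of $\sigma$. Hence $\mathbb P(\sigma\widehat\beta\le0)\ge1/2-1/4$. On this event the error is at least $a_m\alpha$. The average MSE over $\Theta_0$ is thus at least $a_m^2\alpha^2/4=\alpha^2/\epsilon$. $\square$

## Appendix D. Proof of Theorem 5

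Constants $C$ and $c$ depend only on $s$ and may change from line to line.

### D.1 Upper bound

Let
$$\bar D=D+K\log B,\qquad \gamma=(\bar D/B^{1-1/s})^{1/2},\qquad b=\gamma B,\qquad \delta^2=\bar D/b .$$
Then
$$\gamma\to0,\qquad B\delta^{2s}=\gamma^s\to0,\qquad B\delta^2/b=B^{-1/s}\to0,\qquad K\le\delta^2b=o(b). \tag{7}$$

**The pilot.** Query source $k$ exactly $n_k^0=\lfloor(d_k+\log B)/\delta^2\rfloor$ times, at total cost at most $b$. We use the median-of-means bound (Lugosi and Mendelson, 2019): from $n\ge C\log(1/p)$ independent draws with variance at most $v$, the mean can be estimated within $C\sqrt{v\log(1/p)/n}$ with probability at least $1-p$, for $p\le1/2$.

Take a $1/4$-net of the unit sphere of $\mathbb R^{d_k}$ with at most $9^{d_k}$ points. For each $u$ in the net, apply the bound to $\langle u,Z\rangle$ and to $\langle u,Z-Z'\rangle^2/2$, with $p=9^{-d_k}B^{-3}/2$. Both variables have variance at most $2$. With probability at least $1-B^{-2}$, all the estimates of $\langle u,\theta_k\rangle$ and $u^\top\Sigma_ku$ are accurate to $C\delta$.

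Choose vectors $\widehat\theta_k$ and positive semidefinite matrices that fit all the estimates to this accuracy. If none exist, output zero. On the good event they exist, and by the net property their errors in Euclidean and operator norm are at most $C\delta$. Adding $C\delta I$ to the matrices gives $\widetilde\Sigma_k\succ0$ with
$$\|\widehat\theta-\theta\|_{\max}\le C\delta,\qquad \Sigma_k\preceq\widetilde\Sigma_k\preceq\Sigma_k+C\delta I\preceq2I. \tag{8}$$

**The remaining rounds.** Let $\psi(a)=\sum_k\|\widetilde\Sigma_k^{1/2}a_k\|$. Choose $\widehat f\in\mathcal F$ to minimize $\psi(\nabla f(\widehat\theta))$, and let $\widetilde f$ be its Taylor polynomial of degree $m$ at $\widehat\theta$. Run OMS-EBD$(B',3b)$ on $\widetilde f$ with covariance bounds $\widetilde\Sigma_k$, where $B'=B-(30m^3+1)b$. Clip the output to $[-1,1]$.

The failure of (8) contributes at most $4B^{-2}$ to the MSE. We therefore condition on a pilot that satisfies (8). By Taylor's theorem, $|\widetilde f(\theta)-\beta|\le C\delta^s$, and the derivatives of $\widetilde f$ at $\theta$ have operator norm at most $C$. Below, $\rho_j$ refers to $\widetilde f$ and $\widetilde\Sigma_k$.

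**The first-order term.** The dual of $\|\cdot\|_{\max}$ is $\|a\|_*=\sum_k\|a_k\|$. For every $f\in\mathcal F$,
$$\|\nabla\widetilde f(\theta)-\nabla\widehat f(\widehat\theta)\|_*\le C\delta,\qquad \|\nabla f(\widehat\theta)-\nabla f(\theta)\|_*\le C\delta^{\min(1,s-1)} .$$
By (8), $\psi(a)\le\sqrt2\|a\|_*$ and $\psi(a)\le\sum_k\|\Sigma_k^{1/2}a_k\|+C\sqrt\delta\,\|a\|_*$. Comparing $\widehat f$ with the formula that attains $V^*$ gives $\psi(\nabla\widetilde f(\theta))\le\sqrt{V^*}+o(1)$. Now divide $B'-K$ queries in proportion to $\|\widetilde\Sigma_k^{1/2}\nabla_k\widetilde f(\theta)\|$ and round up. This shows that
$$\rho_1(\theta,B')\le\frac{\sqrt{V^*}+o(1)}{\sqrt{B'-K}}. \tag{9}$$

**The higher-order terms.** This step is a Gaussian version of Littlewood's (1930) mixed-norm inequality. Fix $2\le j\le m$ and let $F=D^j\widetilde f(\theta)$. Let $\zeta_2,\dots,\zeta_j$ be independent Gaussian vectors with independent blocks $\mathcal N(0,2I/n_k^0)$.

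For standard Gaussian vectors $z_k\in\mathbb R^{d_k}$, concentration gives $\mathbb E\max_k(\|z_k\|-\sqrt{d_k})_+\le C\sqrt{\log 2K}$. By the choice of $n_k^0$, it follows that $\mathbb E\|\zeta_i\|_{\max}\le C\delta$.

Let $G_k$ be block $k$ of the vector $F[\,\cdot\,,\zeta_2,\dots,\zeta_j]$, and let $w_k^2=\mathbb E\|G_k\|^2$. Lemma 2 with $\tau=1$ and $\kappa=3$ gives $\mathbb E\|G_k\|^4\le3^{j-1}w_k^4$. By Hölder's inequality, $w_k\le3^{(j-1)/2}\,\mathbb E\|G_k\|$. Therefore
$$\sum_kw_k\le C\,\mathbb E\big\|F[\,\cdot\,,\zeta_2,\dots,\zeta_j]\big\|_*\le C\prod_{i=2}^j\mathbb E\|\zeta_i\|_{\max}\le C\delta^{j-1}.$$
If $F\ne0$, take $n_k=n_k^0+\lceil bw_k/\sum_lw_l\rceil$, which costs at most $2b+K\le3b$. Use $n$ in the first slot of $\Phi_F$, and use $n\ge n^0$ in the other slots. This gives
$$\rho_j(\theta,3b)^2\le|F|_n^2\le\sum_k\frac{2w_k^2}{n_k}\le\frac2b\Big(\sum_kw_k\Big)^2\le\frac{C\delta^2}b. \tag{10}$$

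By Theorem 1, (9), and (10), the conditional root MSE for $\beta$ is at most
$$\frac{\sqrt{V^*}+o(1)}{\sqrt{B'-K}}+\frac{C\delta}{\sqrt b}+C\delta^s .$$
By (7) and $V^*\le1$, this is $(\sqrt{V^*}+o(1))/\sqrt B$. The remainders depend only on $s$, $D$, $K$, and $B$, so the bound is uniform. $\square$

### D.2 Lower bounds

Let $r$ be the smallest even integer that is at least $\log K+m+1$, so $r\le C\log K$. Let $S(x)=\sum_kx_k^r$ and $\varphi=e^{-S}$. For $1\le i\le m+1$, Hölder's inequality gives
$$\|D^iS(x)\|\le r^i\sum_k|x_k|^{r-i}\le r^iK^{i/r}S^{1-i/r}\le(er)^i(1+S).$$
By Faà di Bruno's formula, $\|D^j\varphi\|\le Cr^j(1+S)^je^{-S}\le Cr^j$ for $j\le m+1$. For $0<t\le1$, define
$$f_t(x)=c\,r^{-(m+1)}t^s\varphi(x/t).$$
If $c$ is small enough, the derivatives of $f_t$ up to order $m$ are bounded by one. Its $m$-th derivative changes by at most $\min(t^{s-m},t^{s-m-1}h)\le h^{s-m}$ over a distance $h$. Thus $f_t\in\mathcal C^s$.

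Set $t=\sqrt{K/(8B)}$. Under $\theta=0$, any policy queries some source $k$ at most $B/K$ times in expectation. Let $\mathbf e_k$ be the corresponding unit vector. The divergence between the transcripts under $0$ and $t\mathbf e_k$ is at most $t^2B/K=1/8$, while
$$f_t(0)-f_t(t\mathbf e_k)=c(1-e^{-1})r^{-(m+1)}t^s .$$
Le Cam's two-point bound gives the first claim.

For a one-round policy, the expected allocation does not depend on $\theta$. Take the target $f_1$ and a source $k$ with at most $B/K$ expected queries. Along the points $it\mathbf e_k$, for $i=0,\dots,\lceil1/t\rceil$, the function $\varphi$ falls from $1$ to at most $e^{-1}$. So $f_1$ changes by at least $c\,r^{-(m+1)}t$ between some two consecutive points. The divergence between these points is again at most $1/8$, and the two-point bound gives the second claim. $\square$
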